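# Rearranging a disordered wire: conductance correlations between permuted products of transfer matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of thick scattering media can be accelerated by drawing slabs from a fixed pool, so that different realisations contain the same slabs in different orders. We determine the resulting correlations of transport properties for the isotropic Dorokhov–Mello–Pereyra–Kumar model, with or without time-reversal symmetry. Slabs are sampled without replacement, the number of channels tends to infinity, and the stack is at least a fixed fraction of a mean free path thick. In the diffusive regime, the correlation coefficient of two conductances is asymptotically the sum of the fourth powers of the relative lengths of the blocks common to both stacks. This follows from one formula for a resistance that is exactly additive on average. That formula holds from ballistic transport to localisation, and gives a necessary and sufficient condition for the resistance–conductance pairs of two stacks to be asymptotically independent. In particular, reshuffling a single stack of many slabs, each thin compared with the localisation length, reproduces the conductance distribution of the whole ensemble.

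## I. Introduction

Cascaded random matrix models represent a thick disordered medium by a product of transfer matrices of thin slabs. The standard flux-conserving example is the Dorokhov–Mello–Pereyra–Kumar (DMPK) model [1–3]. Byrnes, Greaves and Foreman [4] proposed to reduce the cost of simulating cascades by resampling slabs from a stored pool. For Gaussian factors sampled without replacement, they found that the entries of two products are correlated only when one product is a permutation of the other. The correlation is then an inverse power of the matrix size, fixed by a count of cycles.

The quantities one wishes to simulate, such as the conductance or total transmission, are nonlinear functions of the product. The underlying physical question is therefore the following. If a disordered wire is cut up and reassembled in another order, how much does its conductance remember?

For a single wire the theory is well developed. Mello and Stone [5] obtained the conductance variance by a moment expansion, and Bachmann, Butz and De Roeck [6] made the corresponding derivation of Ohm's law rigorous. Pairs of wires have been studied when an impurity is moved [7], and when one wire is an extension of the other [8]. The latter work, by Frahm and Müller-Groeling, is the closest to ours. It concerns two times of one Markov process, whereas a rearrangement feeds the same slabs into two processes at different times. A law of large numbers is known for randomly permuted products of matrices near the identity [9]. We know of no earlier result on the joint fluctuations of rearranged wires.

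A classical estimate suggests the answer. A block occupying a fraction $\ell$ of a diffusive wire has conductance proportional to $1/\ell$, with fluctuations of order one. The variance of its resistance is thus proportional to $\ell^4$. The same estimate explains the self-averaging of incoherent segments in series [10]. In a coherent wire, however, resistances do not add, and interference between blocks can supply most of the variance. We show that these interference terms decouple between the two wires, and we identify a resistance that does add on average.

Section II defines the model. Section III states the reduction to common blocks, the properties of the additive resistance and the correlation law. Section IV applies these results to the bootstrap, and Section V discusses their limits. Proofs are given in Appendix A.

## II. Pool based cascades of isotropic slabs

Consider $M$ channels, with time-reversal symmetry ($\beta=1$) or without it ($\beta=2$). We write $b=2/\beta$ and $\kappa=2-\beta$, so that $b=1+\kappa$.

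The group $G_M$ of transfer matrices is $U(M,M)$ for $\beta=2$. For $\beta=1$ it is the subgroup whose blocks satisfy $Z_{22}=\bar Z_{11}$ and $Z_{21}=\bar Z_{12}$. Let $K_M$ consist of its block-diagonal elements $\mathrm{diag}(u_1,u_2)$, and let $K_M'$ be the subgroup with $\det u_1=\det u_2=1$. Every transfer matrix has a polar form

$$Z=k^-ak^+,\qquad a=\begin{pmatrix}\tau^{-1}&\rho\tau^{-1}\\ \rho\tau^{-1}&\tau^{-1}\end{pmatrix},\qquad \tau=\sqrt T,\quad \rho=\sqrt{1-T}, \tag{1}$$

with $k^\pm\in K_M$. The diagonal matrix $T$ holds the transmission eigenvalues $T_1\ge\dots\ge T_M$. The conductance is $g=\sum_jT_j$, and we set $p_n=\sum_jT_j^n$.

A random transfer matrix is *isotropic* if $k^-$, $a$ and $k^+$ can be taken independent, with $k^\pm$ Haar distributed. A *slab of thickness $t$* is an isotropic matrix whose $T$ is obtained by running, for time $t$ from $T=1$, the diffusion with generator

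$$\mathcal L=\sum_j\Big[T_j^2(1-T_j)\partial_j^2-T_j^2\partial_j+\beta\sum_{l\ne j}\frac{T_jT_l(1-T_j)}{T_j-T_l}\,\partial_j\Big]. \tag{2}$$

This DMPK process is the radial part of Brownian motion on $G_M/K_M$ [3,6,11]. Multiplying by an independent slab advances it, so thicknesses add. The localisation length corresponds to $t$ of order one. Up to a factor $1+O(1/M)$, the thickness in mean free paths is

$$s=\beta Mt/2 .$$

The pool consists of $N_X$ independent slabs $X^{(j)}$ of thickness $\delta$. A sequence $\alpha$ of $N\le N_X$ distinct labels defines a stack $Z=X^{(\alpha_1)}\cdots X^{(\alpha_N)}$ of thickness $t=N\delta$. Primes denote quantities belonging to a second sequence $\alpha'$ of the same length.

A *common block* $B$ is a maximal run of consecutive labels of $\alpha$ that also occurs, consecutively and in the same order, in $\alpha'$. Runs of length one count. The relative length of $B$ is $\ell_B=|B|/N$.

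## III. Correlations of transport properties

### A. Reduction to common blocks

Cut $Z$ into *pieces*, namely its common blocks and its unshared slabs, numbered from the right. Each piece is isotropic and can be represented as $k_i^-a_ik_i^+$. The transmission eigenvalues of $Z$ are those of

$$a_nJ_{n-1}a_{n-1}\cdots J_1a_1,\qquad J_i=k_{i+1}^+k_i^- .$$

We call $J_i$ a *junction*, and its coset $J_iK_M'$ the *phase* of the junction. Let $\mathcal A$ be the $\sigma$-field generated by the $a_i$ and the phases.

**Theorem 1.** *Let the pool consist of any independent isotropic matrices. Let $F$ and $F'$ be real, square-integrable functions of the transmission eigenvalues of $Z$ and $Z'$. Then, for all $M$ and $N$,*

$$\Big|\operatorname{cov}[F,F']-\operatorname{cov}\big[\mathrm E(F|\mathcal A),\mathrm E(F'|\mathcal A')\big]\Big|\le\frac1M\sqrt{\operatorname{var}F\,\operatorname{var}F'} . \tag{3}$$

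The proof carries the cycle counting of Ref. [4] over to every representation of $K_M$. It leaves the task of averaging a single wire over its junctions.

### B. An additive resistance

Adjoin one auxiliary channel, labelled $0$, to the physical channels, labelled $*$. Let $U$ be uniformly distributed on the unitary matrices of size $M+1$ with $U_{00}=0$, taken symmetric if $\beta=1$. Define

$$\Phi_U(r)=U_{00}+U_{0*}r(1-U_{**}r)^{-1}U_{*0},\qquad R(Z)=-\mathrm E_U\log\big(1-|\Phi_U(-\rho)|^2\big). \tag{4}$$

Thus $R$ is a deterministic function of $T$. It is minus the mean log-transmission of the wire when seen through a random single-channel pinhole.

**Theorem 2.** *For every $M$ and all $Z,Z_1,Z_2\in G_M$,*

$$\int_{K_M}R(Z_1kZ_2)\,dk=R(Z_1)+R(Z_2), \tag{5}$$

$$-\log g\le R+\frac bM\le-\log T_1+b . \tag{6}$$

*If $g$ exceeds an absolute constant $g_0$, then, uniformly in $M$ and $Z$,*

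$$R=\frac bg-\frac bM-\frac{2\kappa(g-p_2)}{g^3}+O(g^{-5/2}). \tag{7}$$

For $M=1$, $R=-\log T_1$ is the variable of Anderson, Thouless, Abrahams and Fisher [12]. Functions that are additive under isotropic averaging are familiar from the computation of Lyapunov exponents [13]. What matters here is that one such function tracks the Ohmic resistance to better than $g^{-2}$, which is the size of its fluctuations.

Let $V_M(t)$ be the variance of $R$ for a slab of thickness $t$, and put

$$\theta=t+\frac bM,\qquad v(s)=(1+s)^4-\frac{1+6s}{(1+s)^2}.$$

**Proposition 3.** *For a slab of thickness $t$ we have $\mathrm ER=t$. Uniformly in $M$,*

$$V_M(t)=\frac{8\,v(s)}{15\beta^3M^4}+O(\theta^{9/2})\qquad(t\le1), \tag{8}$$

$$V_M(t)=2t+O(t^{2/3})\qquad(t\ge1). \tag{9}$$

*As $M\to\infty$, $V_M$ decreases locally uniformly to a function $V_\infty$, with $V_\infty(t)\sim\beta t^4/30$ as $t\to0$.*

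### C. The correlation law

Define

$$\mathcal C=\frac{\sum_BV_M(\ell_Bt)}{V_M(t)} . \tag{10}$$

The next results concern the following limit:

> **(L)** $M\to\infty$ with $s$ bounded away from zero. The numbers $N$, $N_X$, $\delta$ and the sequences $\alpha,\alpha'$ may otherwise depend on $M$ in any way.

**Theorem 4.** *For a pool of DMPK slabs, in the limit (L),*

$$\operatorname{corr}[R,R']=\mathcal C+o(1). \tag{11}$$

*If in addition $t\to0$, then*

$$\operatorname{cov}[g,g']=\frac2{15\beta}\,\frac{\sum_Bv(\ell_Bs)}{(1+s)^4}+o(1). \tag{12}$$

*If instead $t\to\infty$, then*

$$\operatorname{corr}[\log g,\log g']=\mathcal C+o(1). \tag{13}$$

For $\alpha=\alpha'$, Eq. (12) is the variance formula of Ref. [5]. Throughout the diffusive regime $1\ll s\ll M$ it gives the fourth-power law

$$\operatorname{corr}[g,g']=\sum_B\ell_B^4+o(1). \tag{14}$$

Exchanging the two halves of a diffusive wire, for example, leaves a correlation of $1/8$. Unlike the correlations of matrix entries found in Ref. [4], this does not vanish as the number of channels grows. Table I lists the limiting cases.

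| Regime | Observable | Correlation |
|---|---|---|
| Ballistic: $M\to\infty$, then $s\to0$ | $g$ | $\sum_B\ell_B^2$ |
| Diffusive: $1\ll s\ll M$ | $g$ | $\sum_B\ell_B^4$ |
| Localised: $t\to\infty$ and $\min_B\ell_Bt\to\infty$ | $\log g$ | $\sum_B\ell_B$ |

*Table I. Limiting forms of Theorem 4.*

The same quantity decides independence. Put both observables on their natural scales by setting

$$\mathbf Y=\Big(\frac{R-t}{\min(t^2,\sqrt t)},\ \frac{\log g-\mathrm E\log g}{\min(t,\sqrt t)}\Big). \tag{15}$$

**Theorem 5.** *For a pool of DMPK slabs, in the limit (L), $\operatorname{cov}[f(\mathbf Y),f'(\mathbf Y')]\to0$ for all bounded Lipschitz functions $f,f'$ if and only if $\mathcal C\to0$.*

## IV. Enumeration of common blocks and accuracy of the bootstrap

Now let each stack be an independent, uniformly random ordered sample of $N$ distinct slabs from the pool.

**Corollary 6.** *In the limit (L), suppose that $N\to\infty$ and $\delta\to0$. Then, for any $N_X\ge N$ and every bounded Lipschitz $f$,*

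$$\mathrm E[f(\mathbf Y)\mid\text{pool}]-\mathrm Ef(\mathbf Y)\to0\quad\text{in }L^2 .$$

The smallest possible pool, consisting of one stack, therefore reproduces the ensemble distribution on the scale of its fluctuations.

The mean of the sum in Eq. (14) can be found exactly. Put $\omega_1=1$ and $\omega_n=12(n-1)^2+2$ for $n\ge2$. Then $|B|^4=\sum_n\omega_n(|B|-n+1)_+$, and $\sum_B(|B|-n+1)_+$ counts the common runs of length $n$. There are $(N-n+1)^2$ pairs of positions for such a run, so

$$\bar{\mathcal C}:=\mathrm E\sum_B\ell_B^4=\frac1{N^4}\sum_{n=1}^N\frac{\omega_n(N-n+1)^2}{N_X(N_X-1)\cdots(N_X-n+1)}=\frac{1+O(1/N_X)}{N^2N_X}. \tag{16}$$

Fix $N$ and $N_X$, as is appropriate for a pool of independent thick sections. In the diffusive limit, the mean $\bar g$ of $N_Z$ resampled conductances satisfies

$$\operatorname{var}\bar g\to\frac2{15\beta}\Big[\frac1{N_Z}+\Big(1-\frac1{N_Z}\Big)\bar{\mathcal C}\Big]. \tag{17}$$

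A large pool is thus worth about $N^2N_X$ independent stacks, although it contains only $N_X/N$ disjoint ones.

The condition $\delta\to0$ in Corollary 6 cannot simply be dropped. By Eq. (5), $\mathrm E[R\mid X^{(j)}]$ equals $(N/N_X)R(X^{(j)})$ plus a constant. Bessel's inequality and the bound $V_M(t)\le2t$, proved below, give

$$\frac{\operatorname{var}\mathrm E[R\mid\text{pool}]}{\operatorname{var}R}\ge\frac N{N_X}\,\frac{V_\infty(\delta)}{2\delta}. \tag{18}$$

For fixed $\delta$ and $N/N_X$ the right side is a positive constant, however large $M$ and $N$ become.

## V. Routes to generalisation

Theorems 1 and 2 do not use the DMPK law, so they are available for other isotropic scatterers. For $t$ of order one we have found the covariance of $R$ and the independence criterion, but not the covariance of $g$ itself.

Isotropy and the absence of repeated slabs within a stack are both essential to our argument. Under sampling with replacement, the junctions of a single stack need no longer be independent. The same difficulty arises in a dual pool whose thick sections share thin slabs. These cases remain open.

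## VI. Conclusions

In the many-channel DMPK model, two rearranged wires are correlated, to leading order, only through the resistances of the blocks they share. The weight of a block passes from the second to the fourth to the first power of its length as transport changes from ballistic to diffusive to localised. Random reordering leaves only short common blocks. When the slabs are numerous and thin compared with the localisation length, sampling without replacement from a pool is therefore justified for the full conductance distribution.

## Appendix A: Mathematical proofs

We write $V=V_M$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. Constants $C$ do not depend on $M$.

### 1. Proof of Theorem 1

Condition on the matrices $a_i$ of both stacks. Form a graph whose vertices are the independent Haar matrices $k_i^\pm$, and in which each junction of either stack is an edge joining its two factors. Each vertex meets at most one edge from each stack. Maximality of the common blocks excludes double edges. The components are therefore paths and alternating cycles of length $2c$ with $c\ge2$.

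On a path, the junctions are independent Haar matrices. On a cycle they have the form $J_i=x_iy_i$ and $J_i'=x_{i+1}y_i$, with $i$ taken modulo $c$. Let $\pi_i,\pi_i'$ be irreducible representations of $K_M$. Applying Schur orthogonality to the $y_i$ and then to the $x_i$ shows that

$$\mathrm E\prod_{i=1}^c\sqrt{\dim\pi_i\dim\pi_i'}\;\pi_i(J_i)_{j_il_i}\,\overline{\pi_i'(J_i')_{j_i'l_i'}}$$

vanishes unless all the representations coincide. If they coincide and have dimension $d$, it equals $d^{1-c}\prod_i\delta_{l_il_i'}\delta_{j_{i+1}j_i'}$.

Consider the matrix of inner products between the Peter–Weyl bases of the two stacks. It has at most one non-zero entry in each row and column. Products of one-dimensional characters, which span the functions of the phases, are coupled only to each other. All other entries are at most $1/M$, since an irreducible representation of $K_M$ has dimension $1$ or at least $M$. The Cauchy–Schwarz inequality and averaging over the $a_i$ give Eq. (3). ∎

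### 2. Reduction of the number of channels and proof of Eq. (5)

Let $\mathcal U_n$ and $\mathbb D_n$ be the unitary matrices and the strict contractions of size $n$, taken symmetric if $\beta=1$. The group $G_n$ acts on both by $Z\cdot U=(Z_{11}U+Z_{12})(Z_{21}U+Z_{22})^{-1}$. For each $c\in\mathbb D_n$ it contains an element $h_c$ acting as

$$h_c(\zeta)=c+(1-cc^*)^{1/2}\zeta(1+c^*\zeta)^{-1}(1-c^*c)^{1/2}.$$

Adjoin $m\le M$ auxiliary channels, labelled $0$. Then $G_m$ and $G_M$ are commuting subgroups of $G_{m+M}$. For $h\in G_m$ the denominator of the action is block triangular, so $(h\cdot U)_{00}=h\cdot U_{00}$.

Let $\mathcal F_m=\{U\in\mathcal U_{m+M}:U_{00}=0\}$. For such $U$, the blocks $U_{*0}$ and $U_{0*}^T$ are isometries. Hence $K_M$ brings $U$ to the form $\left(\begin{smallmatrix}0&I_m\\ I_m&0\end{smallmatrix}\right)\oplus I_{M-m}$, using Takagi's factorisation if $\beta=1$. So $\mathcal F_m$ is a single $K_M$-orbit and carries a uniform measure.

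An element $k\in K_M$ multiplies $\det U$ by $\chi(k)=\det u_1/\det u_2$. If $m<M$, the stabiliser of the normal form contains $U(M-m)$ for $\beta=2$, or $O(M-m)$ for $\beta=1$. It therefore meets every coset of $K_M'$ on which $\chi=1$. The $K_M'$-orbits in $\mathcal F_m$ are thus the level sets of the determinant.

For $U$ uniform on $\mathcal F_m$, put $\zeta(Z)=(Z\cdot U)_{00}$. Its law is that of $\zeta(a)=\Phi_U(-\rho)$, and $\|\zeta\|\le\|\rho\|$ by the Schwarz lemma. This law is $K_m$-invariant, because $K_m$ commutes with $G_M$. If $U$ is instead uniform on one level set, the law of $\zeta$ is $K_m'$-invariant. The law of its singular values is unchanged, because $K_m$ permutes the level sets transitively.

Write $c=\zeta(Z_2)$ and $\tilde U=h_c^{-1}Z_2\cdot U\in\mathcal F_m$. Commutativity gives the composition rule

$$\zeta(Z_1kZ_2)=h_c(\tilde\zeta),\qquad \tilde\zeta=(Z_1k\cdot\tilde U)_{00}. \tag{A1}$$

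If $k$ is Haar distributed, then $\tilde\zeta$ is independent of $U$ and has the law of $\zeta(Z_1)$. For $m=1$,

$$-\log\big(1-|h_c(\tilde\zeta)|^2\big)=-\log(1-|c|^2)-\log(1-|\tilde\zeta|^2)+\log|1+\bar c\tilde\zeta|^2 . \tag{A2}$$

The last term has mean zero by rotation invariance. This proves Eq. (5). ∎

We record three further consequences of this construction. Let $\Omega_t$ be the $G_m$-invariant Brownian motion on $\mathbb D_m$, started at $0$ and normalised so that $\mathrm E|(\Omega_t)_{11}|^2\sim t$ as $t\to0$.

**Lemma A.** *Fix $m$, and consider a sequence of finite chains $c_i=h_{c_{i-1}}(\zeta_i)$ with $c_0=0$. Suppose that, given the past, the law of $\zeta_i$ is $K_m$-invariant, or is $K_m'$-invariant with $m\ge5$. Suppose also that the conditional means $\sigma_i$ of $|(\zeta_i)_{11}|^2$ and $\mu_i$ of $\|\zeta_i\|^3$ are deterministic. If $\sum\sigma_i\to t$ and $\sum\mu_i\to0$, then the endpoint converges in law to $\Omega_t$.*

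*Proof.* Invariance under the centre of the group forces $\zeta_i$ and $\zeta_i\otimes\zeta_i$ to have conditional mean zero. By Schur's lemma, the conditional mean of $\zeta_i\otimes\bar\zeta_i$ is $\sigma_i$ times a fixed tensor. For a polynomial $f$, Taylor's formula therefore gives

$$\mathrm E[f(c_i)-f(c_{i-1})\mid\text{past}]=\sigma_i\,\mathcal Df(c_{i-1})+O(\mu_i),$$

where $\mathcal D$ is the generator of $\Omega$. With time steps $\sigma_i$ the chains are tight, and every limit solves the martingale problem for $\mathcal D$. That problem is well posed, since $\Omega$ does not reach the boundary (see Ref. [14], Ch. 7). ∎

**Lemma B.** *For any $M\ge m$, if $Z$ is a slab of thickness $t$ then $\zeta(Z)$ has the law of $\Omega_t$. Moreover, if $R_m(c)$ denotes the $m$-channel resistance of $h_c$, then*

$$\mathrm E\big[R_m(\zeta(Z))-R(Z)\big]^2=V_m(t)-V_M(t). \tag{A3}$$

*Proof.* At fixed $M$, split the slab into slabs of thickness $\epsilon\to0$. For each of them $\zeta=-U_{0*}\rho U_{*0}+O(\|\rho\|^2)$. The $(1,1)$ entry of the leading term has mean square $2\operatorname{Tr}\rho^2/[M(\beta M+\kappa)]$. Equation (2) gives

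$$\mathrm E\operatorname{Tr}\rho^2=\tfrac12\epsilon M(\beta M+\kappa)+O(\epsilon^2),\qquad \mathrm E(\operatorname{Tr}\rho^2)^2=O(\epsilon^2).$$

Thus $\sigma_i=\epsilon+O(\epsilon^{3/2})$ and $\mu_i=O(\epsilon^{3/2})$. The first claim follows from Eq. (A1) and Lemma A.

Next let $W\in\mathcal U_{m+1}$ be an independent matrix of the kind used to define $R_m$. Then $\Phi_W\circ\Phi_U=\Phi_{U''}$, where

$$U''=\begin{pmatrix}0&W_{0*}U_{0*}\\ U_{*0}W_{*0}&U_{**}+U_{*0}W_{**}U_{0*}\end{pmatrix}\in\mathcal F_1$$

is the usual composite of two scattering matrices. Its law is $K_M$-invariant, hence uniform. So $\mathrm E[R_m(\zeta(Z))\mid Z]=R(Z)$. For $M=m$ the singular values of $\zeta$ are the $\rho_j$, so $R_m(\Omega_t)$ has variance $V_m(t)$. Equation (A3) follows. ∎

**Lemma C.** *For $M\ge2$, the mean of $R(Z_1kZ_2)$ over a coset of $K_M'$ is $R(Z_1)+R(Z_2)+\eta$. Over a uniformly random coset, $\eta$ has mean zero and*

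$$\mathrm E\eta^2\le\epsilon_M\prod_j\big(1-T_j(Z_1)\big),$$

*where $\epsilon_M\to0$ does not depend on $Z_1$ or $Z_2$.*

*Proof.* Take $m=1$. The variable $\zeta(Z_1)\overline{\det U}$ is unchanged by the action of $K_1$ on $U$. Its $n$th moment $\lambda_n$ is therefore the same on every level set. Expanding the last term of Eq. (A2) gives

$$\eta=2\operatorname{Re}\sum_{n\ge1}\frac{(-1)^{n+1}}n\,\lambda_n\,\mathrm E\big[(\bar c\det\tilde U)^n\big]\,\chi(k)^n .$$

Hence $\mathrm E\eta=0$ and $\mathrm E\eta^2\le2\sum_n|\lambda_n|^2/n^2$.

For diagonal $r$, the function $\mathrm E(\Phi_U(r)\overline{\det U})^n$ is holomorphic in the polydisc. It is multiplied by $e^{in\varphi}$ when one $r_j$ is multiplied by $e^{i\varphi}$. It therefore equals $\lambda_n^0(\det r)^n$, with $|\lambda_n^0|\le1$. Thus $|\lambda_n|=|\lambda_n^0|\prod_j\rho_j^n$, and it suffices to show that $\lambda_n^0\to0$ for each fixed $n$.

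We use a theorem of Killip and Nenciu (Ref. [15], Propositions 3.3 and 4.2). For $U$ in the circular ensemble on $\mathcal U_{M+1}$, the Schur parameters $\gamma_0,\dots,\gamma_M$ of $z\mapsto\Phi_U(zI)$ are independent and rotation invariant. They satisfy $\gamma_0=U_{00}$, $\gamma_M=\pm\det U$, and $|\gamma_j|^2\sim\mathrm{Beta}(1,\beta(M-j)/2)$ for $j<M$. Restricting to $\mathcal F_1$ sets $\gamma_0=0$.

At $z=1$ the Schur iterates are unimodular, and the recursion reads

$$f_j=f_{j+1}\frac{1+\gamma_j\bar f_{j+1}}{1+\bar\gamma_jf_{j+1}},\qquad f_M=\gamma_M .$$

Consequently

$$\lambda_n^0=\pm\prod_{j=1}^{M-1}\mathrm E\Big(\frac{1+\gamma_j}{1+\bar\gamma_j}\Big)^n .$$

Each factor has modulus at most one and equals $1-bn^2/(M-j)+O_n((M-j)^{-3/2})$. The product tends to zero. ∎

### 3. Proof of Eqs. (6) and (7)

Fix $Z=a$. In this subsection $U$ follows the circular ensemble on $\mathcal U_{m+M}$, so that $S=a\cdot U$ is distributed according to the Poisson kernel [3,16]. Expansions of scattering averages in the inverse total transmission go back to nuclear reaction theory [17]. We derive the terms we need by integration by parts.

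As in Eq. (A1), $S_{00}=h_{U_{00}}(\zeta)$, where $\zeta$ has the law of $\zeta(Z)$ and is independent of $U_{00}$. For $m=1$ we have $|U_{00}|^2\sim\mathrm{Beta}(1,M/b)$, so Eq. (A2) gives

$$R+b/M=-\mathrm E\log(1-|S_{00}|^2). \tag{A4}$$

Extend $\rho$ by $0$ and $\tau$ by $1$ on the auxiliary channels, and let $P$ project onto the physical ones. Put

$$D=S-\rho=\tau U(1+\rho U)^{-1}\tau,\qquad Q=1-S\rho=\tau(1+U\rho)^{-1}\tau,$$

$$\Xi=\operatorname{Tr}\rho D,\qquad \nu=m+g,\qquad w=\operatorname{Tr}Q=\nu-\Xi,\qquad \tilde g=m-\|S_{00}\|_2^2 .$$

Invariance under $U\mapsto e^{i\varphi}U$ gives $\mathrm ED=0$. Unitarity of $S$ gives

$$2\operatorname{Re}w=\nu+\|D\|_2^2,\qquad \|PD\|_2^2=\|DP\|_2^2=g-2\operatorname{Re}\Xi=\tilde g+\|PDP\|_2^2 . \tag{A5}$$

In particular, $\operatorname{Re}w\ge\nu/2$ and $\mathrm E\tilde g\le g$.

*The bounds (6).* The lower bound follows from $\mathrm E\tilde g\le g$, Eq. (A4) and Jensen's inequality. For the upper bound, note that $\mathrm E|\Phi_U(r)|^{2n}$ is subharmonic and radial in each $r_j$. The right side of Eq. (A4) therefore increases with each $\rho_j$.

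Let $\rho_j\uparrow1$ for $j\ge2$. Closing these channels replaces $U$ by a Schur complement in $\mathcal U_2$. This operation commutes with $K_2$, so the result is again circular (compare Ref. [18]). We are left with Eq. (A4) for $M=1$, whose value is $-\log T_1+b$.

*Integration by parts.* For a complex matrix $H$, let $\partial_H$ be the derivation with $\partial_HU=\tau H\tau U+\kappa(\tau H\tau U)^T$ and $\partial_HU^*=-U^*(\partial_HU)U^*$. Then

$$\partial_HD=QHD+\kappa(QHD)^T,\qquad \partial_HD^*=-D^*HQ^*-\kappa(D^*HQ^*)^T .$$

These derivations are complex combinations of infinitesimal symmetries of the ensemble. With $E_{ij}$ the matrix units, every smooth matrix function $H(U)$ therefore satisfies

$$\mathrm E\sum_{ij}\partial_{E_{ij}}H_{ij}=0 . \tag{A6}$$

First take $H=FD\rho$, where $F=\bar\Xi|\Xi|^{2p-2}$ and $p=1,2$. This gives

$$\mathrm E\Big[w|\Xi|^{2p}+\kappa F\operatorname{Tr}(\rho QD)+b\frac{\partial F}{\partial\Xi}\operatorname{Tr}(\rho QD\rho D)-b\frac{\partial F}{\partial\bar\Xi}\operatorname{Tr}(\rho D^*D\rho Q^*)\Big]=0 .$$

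By Eq. (A5) and the identity $\rho Q=\rho\tau^2-\rho D\rho$, each trace has modulus at most $C(g+|\Xi|)$. Taking real parts, and using Young's inequality, we obtain for $\nu$ above an absolute constant

$$\mathrm E|\Xi|^4\le C,\qquad \mathrm E|\Xi|^2\le C(1+g)/\nu . \tag{A7}$$

Next let $e_0$ be an auxiliary basis vector, and let $\psi=Se_0=De_0$, which is a unit vector. For a vector function $\phi$, take $H=\psi\phi^T$ in Eq. (A6). Writing $\nabla_j=\partial_{\psi e_j^T}$, we get

$$\mathrm E\Big[w\,\phi^T\psi+\kappa(QD\phi)_0+\sum_j\nabla_j\phi_j\Big]=0, \tag{A8}$$

where

$$\nabla_j\psi=\psi_jQ\psi+\kappa(Q\psi)_0De_j,\qquad \nabla_j\bar\psi_l=-(Q^*)_{jl}-\kappa(e_0-\rho\psi)_l(Q^*)_{j0}.$$

*Large $m$.* For $\phi=P\bar\psi$, the terms containing $\kappa$ add up to $\kappa(\|P\psi\|^2-\psi^T\rho SP\bar\psi)$, which has modulus at most $2\|P\psi\|^2$. Summing over the $m$ auxiliary vectors gives $\mathrm E\,w\tilde g=mg+O(g)$. Since $\tilde g\le g+2|\Xi|$, it follows that

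$$\mathrm E\|PDP\|_2^2=g-\mathrm E\tilde g\le C(1+g)^2/m .$$

Together with Eqs. (A5) and (A7), this yields an estimate needed later: for $m$ above an absolute constant,

$$\mathrm E|\tilde g-g|\le C(1+g)^2/\sqrt m . \tag{A9}$$

*The expansion (7).* Let $m=1$ and $g\ge g_0$. Put $z=S_{00}$, $x=|z|^2$ and $\Theta=(S\rho S)_{00}$, so that $|\Theta|\le1-x$. The choice $\phi=\bar zFe_0$ gives

$$\mathrm E\big[(wx+\kappa x-\kappa\bar z\Theta-b)F+\bar z\nabla_0F\big]=0,\qquad \bar z\nabla_0x=-bx(1-x+\bar z\Theta). \tag{A10}$$

For $F=x^p/(1+\epsilon-x)$ we have $|\bar z\nabla_0F|\le C_pF$, and hence $\nu\,\mathrm E[xF]\le C_p\mathrm EF$. For $p=0$ we also have $F\le1+xF$, so $\mathrm EF\le2$ when $g_0$ is large. Induction on $p$, followed by $\epsilon\to0$, gives

$$\mathrm E\frac{x^p}{1-x}\le C_pg^{-p}. \tag{A11}$$

Now take $F=1$, $F=\Xi$ and $F=x$ in Eq. (A10), noting that $\nabla_0\Xi$ is bounded. Using Eqs. (A7) and (A11), we find

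$$(g+b)\mathrm Ex=b+\mathrm E\,\Xi x+\kappa\mathrm E\bar z\Theta,\qquad \mathrm E\,\Xi x=O(g^{-3/2}),\qquad \nu\mathrm Ex^2=2b\mathrm Ex+O(g^{-3/2}).$$

For $\beta=1$ it remains to evaluate $\mathrm E\bar z\Theta$, where now $\Theta=\psi^T\rho\psi$. The choices $\phi=\bar\Theta e_0$, $\phi=\bar\Theta\rho\psi$ and $\phi=\rho^2\bar\psi$ in Eq. (A8) give, respectively,

$$\nu\mathrm Ez\bar\Theta=\mathrm E|\Theta|^2-2\mathrm E\|\rho\psi\|^2+O(g^{-1/2}),\qquad \mathrm E|\Theta|^2=O(g^{-1}),\qquad \nu\mathrm E\|\rho\psi\|^2=g-p_2+O(1).$$

For both values of $\beta$ we therefore have

$$\mathrm Ex=\frac bg-\frac{b^2}{g^2}-\frac{2\kappa(g-p_2)}{g^3}+O(g^{-5/2}),\qquad \tfrac12\mathrm Ex^2=\frac{b^2}{g^2}+O(g^{-5/2}).$$

By Eq. (A11), the remaining terms of the series for $-\log(1-x)$ contribute $O(g^{-3})$. Equation (A4) now gives Eq. (7). ∎

### 4. Proof of Proposition 3

*General properties.* For $m=1$ the generator of $\Omega$ is $(1-|c|^2)^2\partial_c\partial_{\bar c}$. Thus $\xi_t=-\log(1-|\Omega_t|^2)$ equals $t$ plus a martingale whose bracket grows at rate $2(1-e^{-\xi_t})$. By Lemma B, $R(Z)=\mathrm E[\xi_t\mid Z]$. Hence $\mathrm ER=t$ and $\|R-t\|_{L^p}\le C_p\sqrt t$.

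By Eq. (5), $R-t$ is a martingale as slabs are added. Its increments are conditional expectations of those of $\xi_t-t$, so $0\le V(t+t')-V(t)\le2t'$. This equicontinuity and Eq. (A3) give the monotone, locally uniform convergence to $V_\infty$. Equation (5) and Jensen's inequality also give

$$V(t+t')\ge V(t)+V(t'). \tag{A12}$$

*Proof of Eq. (8).* Put $q_n=p_n/g$ and $\Gamma(f)=\sum_jT_j^2(1-T_j)(\partial_jf)^2$. The bracket of the martingale part of $f(T)$ grows at rate $2\Gamma(f)$. Direct calculation from Eq. (2) gives

$$\mathcal Lg=-\frac{g^2}b-\frac\kappa2p_2,\qquad \mathcal L\frac1g=\frac1b+\frac{\kappa q_2}{2g}+\frac{2(q_2-q_3)}{g^2},\qquad \Gamma\Big(\frac1g\Big)=\frac{q_2-q_3}{g^3},$$

$$\mathcal Lq_2=\frac gb(2-3q_2)+O(1),\qquad \mathcal Lq_3=\frac gb(6q_2-3q_2^2-5q_3)+O(1),\qquad \Gamma(q_n)=O(1/g).$$

Let $y=1/g-1/M$. Since $p_2-p_3\le g^2\min(1,y)$, we have $\mathcal Ly^p\le C_p(y^{p-1}+y^p)$. We also have $\mathcal Lg^p\le-pg^{p+1}/4+C_p$. The inequalities of Grönwall and Jensen then give

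$$\mathrm Ey^p\le C_pt^p\quad(t\le1),\qquad \mathrm Eg^p\le C_p\min(M,1+1/t)^p . \tag{A13}$$

Let $t\le1$. The error bounds that follow hold in every $L^p$. The equation for $1/g$ gives $1/g=\theta/b+O(\theta^2)$, and so $g/b=1/\theta+O(1)$. Insert this in the equations for $q_2$ and $q_3$, and use the integrating factors $\theta^3$ and $\theta^5$. With $u=1+s=M\theta/b$, the result is

$$q_2=\frac23+\frac1{3u^3}+O(\theta),\qquad q_2-q_3=\frac2{15}+\frac1{5u^5}-\frac1{3u^6}+O(\theta).$$

The martingale part $\mathcal M$ of $1/g$ therefore has bracket

$$\langle\mathcal M\rangle_t=\frac{2b}{M^4}\int_1^{1+s}\Big(\frac{2u^3}{15}+\frac1{5u^2}-\frac1{3u^3}\Big)du+O(\theta^5)=\frac{b\,v(s)}{15M^4}+O(\theta^5).$$

The integrated drift of $1/g$ is deterministic up to $O(\theta^3)$, and so is the third term of Eq. (7). The event $g<g_0$ has probability $O(\theta^p)$ for every $p$, while $R$ has bounded moments. Hence

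$$R-t=b\mathcal M_t+O(\theta^{5/2}), \tag{A14}$$

which proves Eq. (8). Expanding $g$ and $\log g$ as functions of $1/g$ gives in addition

$$g-\mathrm Eg=-\frac b{\theta^2}(R-t)+O(\theta^{1/2}),\qquad \log g-\mathrm E\log g=-\frac{R-t}\theta+O(\theta^{3/2}). \tag{A15}$$

*Proof of Eq. (9).* Let $t\ge1$, and let $\Sigma$ be the fourth elementary symmetric polynomial of the $T_j$. Equation (2) gives $\mathcal L\Sigma\le-6\beta\Sigma$. Starting from Eq. (A13) at time $1$, we obtain $\mathrm E\Sigma\le Ce^{-6t}$.

Either $g<6T_1$, or $24\Sigma\ge\prod_{j=0}^3(g-jT_1)\ge g^4/8$. In both cases Eq. (6) gives

$$|R+\log g|\le C+\big(R-\tfrac32t\big)_++\big(\tfrac32t+\tfrac14\log\Sigma\big)_+ .$$

The two positive parts are bounded in $L^2$, because $\mathrm E(R-t)^4\le Ct^2$ and $\mathrm E\,e^{6t}\Sigma\le C$. Thus

$$\|R+\log g\|_{L^2}\le C. \tag{A16}$$

From $\mathrm E\tilde g\le g$ and Eq. (A2) we have $\mathrm E[e^{-\xi_t}\mid Z]\le12g$. The negative part of $\xi_t+\log g$ therefore has bounded mean. Since $\mathrm E\xi_t=\mathrm ER$, Eq. (A16) implies $\mathrm E|\xi_t-R|\le C$. Interpolating with $\mathrm E(\xi_t-R)^4\le Ct^2$ gives

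$$\mathrm E(\xi_t-R)^2\le Ct^{2/3}. \tag{A17}$$

Finally, $\mathrm Ee^{-\xi_t}=O(t^{-2})$ by the fourth moment bound, so $\operatorname{var}\xi_t=2t+O(1)$. Equation (9) follows. ∎

### 5. Proof of Theorem 4

From here on, constants may depend on the lower bound for $s$, and $M$ is large. Note that $s^2(1+s)^2\le v(s)\le15s^2(1+s)^2$. Equations (8) and (A12), together with $V(t)\le2t$, give

$$V(t)\asymp\min(t^4,t). \tag{A18}$$

Let $t_i$ be the thicknesses of the pieces, let $t_*=\min(t,1)$, and let $0<\epsilon\le1/2$. The pieces with $t_i\le\epsilon t_*$ can be collected into at most $2t/(\epsilon t_*)$ groups, each of total thickness at most $2\epsilon t_*$. By Eq. (8), $V(2\epsilon t_*)\le Ct_*^4(\epsilon^2+M^{-1/2})$. Equation (A12) then gives

$$\sum_{t_i\le\epsilon t_*}V(t_i)\le C\big(\epsilon+\epsilon^{-1}M^{-1/2}\big)V(t). \tag{A19}$$

Let $Z_i=a_iJ_{i-1}\cdots J_1a_1$, with $Z_0=I$ and $\eta_1=0$. By Lemma C,

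$$\mathrm E[R(Z_i)\mid\mathcal A,J_1,\dots,J_{i-2}]=R(Z_{i-1})+R(a_i)+\eta_i . \tag{A20}$$

The $\eta_i$ are orthogonal, since $\eta_i$ has mean zero over the phase of $J_{i-1}$. For $M\ge8$,

$$\prod_j(1-T_j)\le(1-g/M)^M\le(gy)^4e^{-g/2}\le Cy^4 .$$

Equations (A13) and (A18) therefore give

$$\sum_i\mathrm E\eta_i^2\le C\epsilon_M\sum_i\min(t_i,1)^4\le C\epsilon_MV(t). \tag{A21}$$

It follows that $\mathrm E[R\mid\mathcal A]$ differs from $\sum_iR(a_i)$ by $o(\sqrt{V(t)})$ in $L^2$. The same holds for the second stack. The two sums have variance at most $V(t)$, and their covariance is exactly $\sum_BV(\ell_Bt)$. Theorem 1 now gives Eq. (11), and Eq. (A16) gives Eq. (13).

If $t\to0$, Eq. (A15) gives

$$\operatorname{cov}[g,g']=b^2\theta^{-4}\sum_BV(\ell_Bt)+o(1).$$

Apply Eq. (8) to the at most $1/\epsilon$ blocks with $\ell_B>\epsilon$. The other blocks contribute $O(\epsilon)+o(1)$ to each side of Eq. (12), by Eq. (A19) and the upper bound on $v$. Letting $\epsilon\to0$ completes the proof. ∎

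### 6. Proof of Theorem 5 and Corollary 6

The first coordinate of $\mathbf Y$ has variance of order one and a bounded fourth moment. If the covariances in Theorem 5 tend to zero, truncation gives $\operatorname{corr}[R,R']\to0$. Hence $\mathcal C\to0$ by Eq. (11).

Conversely, suppose that $\mathcal C\to0$. Subdivide the unshared slabs into very thin slabs, which is permitted in Theorem 1. By Eqs. (A18) and (A19), the pieces of $Z$ then satisfy

$$\sum_iV(t_i)=o(V(t)),\qquad \max_it_i=o(t). \tag{A22}$$

By Theorem 1 it suffices to show that $\operatorname{var}\mathrm E[f(\mathbf Y)\mid\mathcal A]\to0$. Passing to a subsequence, we may assume that $t$ converges in $[0,\infty]$.

*The cases $t\to0$ and $t\to\infty$.* By Eq. (A15) or (A16), the second coordinate of $\mathbf Y$ is a bounded deterministic multiple of the first, up to a negligible error. We therefore need only a central limit theorem for $R$ conditional on $\mathcal A$.

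Let $\Delta_i=R(Z_i)-R(Z_{i-1})-t_i$. If $t\to0$, embed the chain $T(Z_i)$ in the DMPK process and put $\mathcal N=b\mathcal M$. If $t\to\infty$, embed the chain $\zeta(Z_i)$ with $m=1$ in $\Omega$, and let $\mathcal N$ be the martingale part of $\xi$. In both cases $\langle\mathcal N\rangle_t/V(t)\to1$ in probability, and the growth rate of the bracket has $L^2$ norm at most $CV(t)/t$.

Let $\Delta_i\mathcal N$ be the increment of $\mathcal N$ over piece $i$. The Burkholder–Davis–Gundy inequality and Eq. (A22) give

$$\sum_i\mathrm E(\Delta_i\mathcal N)^4\le CV(t)^2\sum_i(t_i/t)^2=o(V(t)^2).$$

Hence $\sum_i(\Delta_i\mathcal N)^2/V(t)\to1$ in probability. The differences $\Delta_i-\Delta_i\mathcal N$ are martingale increments. By Eq. (A14) or (A17), they satisfy $\sum_i\mathrm E(\Delta_i-\Delta_i\mathcal N)^2=o(V(t))$.

Now put

$$\hat\Delta_i=\frac{\Delta_i-(R(a_i)-t_i)-\eta_i}{\sqrt{V(t)}} .$$

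By Eq. (A20), these are martingale differences for a filtration that starts from $\mathcal A$. The estimates just obtained, with Eqs. (A21) and (A22), give $\mathrm E\max_i\hat\Delta_i^2\to0$ and, in probability,

$$\sum_i\hat\Delta_i^2\to1,\qquad \sum_i\hat\Delta_i-\frac{R-t}{\sqrt{V(t)}}\to0 .$$

McLeish's theorem [19] states that martingale differences with the first two of these properties have an asymptotically standard normal sum. All the properties survive conditioning on any sequence of events in $\mathcal A$ whose probabilities are bounded below. Apply this to the events on which $\mathrm E[f(\mathbf Y)\mid\mathcal A]$ lies more than $\epsilon$ above, or more than $\epsilon$ below, its Gaussian value. Their probabilities must tend to zero, as required.

*The case $t\to t_\infty\in(0,\infty)$.* Fix a large $m$ and condition on $\mathcal A$. By Eq. (A1), the chain $\zeta(Z_i)$ has the form required in Lemma A, with $K_m'$-invariant steps. The numbers $\sigma_i$ and $\mu_i$ depend only on $a_i$, so they are independent for different $i$. By Lemma B, with constants depending only on $m$,

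$$\mathrm E\sigma_i=t_i+O(t_i^2),\qquad \mathrm E\sigma_i^2=O(t_i^2),\qquad \mathrm E\mu_i=O(t_i^{3/2}).$$

Since $\max_it_i\to0$, we have $\sum\sigma_i\to t_\infty$ and $\sum\mu_i\to0$ in probability. The conditional law of $\zeta(Z)$ given $\mathcal A$ therefore converges in probability to the law of $\Omega_{t_\infty}$, which is deterministic.

It remains to recover $g$ and $R$ from $\zeta(Z)$. For fixed $m$, the corner $U_{00}$ of a circular matrix tends to zero as $M\to\infty$. Equations (A9) and (A13) thus give

$$\limsup_{M\to\infty}\mathrm E\big|g-m+\|\zeta(Z)\|_2^2\big|\le C/\sqrt m .$$

By Eq. (A3), the mean square of $R-R_m(\zeta(Z))$ tends to $V_m(t_\infty)-V_\infty(t_\infty)$. Both errors vanish as $m\to\infty$. Moreover, $(R,\log g)$ is bounded in $L^1$ by Eqs. (6) and (A13). Hence $f(\mathbf Y)$ can be approximated arbitrarily well in $L^2$ by bounded continuous functions of $\zeta(Z)$. This proves Theorem 5.

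For Corollary 6, take $\alpha$ and $\alpha'$ independent. The law of a stack does not depend on its sequence, so

$$\operatorname{var}\mathrm E[f(\mathbf Y)\mid\text{pool}]=\mathrm E_{\alpha,\alpha'}\operatorname{cov}[f(\mathbf Y),f(\mathbf Y')].$$

The mean number of ordered adjacent pairs common to both sequences is $(N-1)^2/[N_X(N_X-1)]\le1$. The number of slabs in the longest common block is therefore bounded in probability. Since $\delta/t_*=\max(1/N,\delta)\to0$, Eq. (A19) gives $\mathcal C\to0$ in probability. Theorem 5 holds along arbitrary sequences of pairs $(\alpha,\alpha')$, so the right side tends to zero. ∎
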